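# Local Minimization over the Simplex and the ℓ₁-Ball: Smoothed Evaluation Complexity Polylogarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of identifying the exact active set of a local minimizer of a non-convex function over the unit simplex in ℝⁿ. The second derivatives of the objective are assumed to be bounded by L and L-Lipschitz in the ℓ₁-norm. Its linear term is perturbed by independent Gaussian variables of standard deviation σ ≤ L, which the algorithm does not see.

We describe an active-set Frank-Wolfe framework that, with probability at least 1 − δ, identifies the active set of a strict local minimizer of the perturbed problem and then converges to it linearly. The number of full gradients it computes is polynomial in κ ≈ L log(2n)/(σδ). If small cubic models are minimized globally, the total number of function and derivative evaluations is also polynomial in κ. Without global minimizations, an exact local minimizer of a perturbed quadratic is obtained from κ^{O(1)} columns of its matrix in nκ^{O(1)} + κ^{O(log κ)} arithmetic operations. This is nearly linear in n for fixed L/σ and δ. The same bounds hold over the ℓ₁-ball.

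**Keywords.** Active-set identification. Frank-Wolfe. Smoothed analysis. Unit simplex. ℓ₁-ball.

**AMS subject classifications.** 90C26. 90C60. 65K05.

## 1 Introduction

We consider the problem

$$\min_{x\in\Delta}\;F(x)=f(x)+c^Tx,\qquad \Delta=\Big\{x\in\mathbb R^n:\ \sum_i x_i=1,\ x\ge0\Big\}, \tag{1}$$

where $n\ge2$, $f$ is smooth and possibly non-convex, and $c\sim\mathcal N(0,\sigma^2I)$. As in the smoothed analysis of Spielman and Teng [17], $f$ is chosen first and $c$ is drawn afterwards. An algorithm has access to $F$ only.

Cristofari, De Santis, Lucidi and Rinaldi [7, 8] combined Frank-Wolfe directions with an active-set estimate that is exact near a strictly complementary stationary point. The purpose of such methods is to replace a problem in $n$ variables by a much smaller one. It is natural to ask how long this takes when $f$ is non-convex.

In the worst case there is little hope. Approximate stationarity can be reached at a dimension-free rate [15], but an approximately stationary point need not be close to a stationary one. Finding an exact stationary point of a quadratic over the simplex is CLS-complete [14, 12].

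Known identification bounds depend on complementarity margins or on local constants of the solution [4, 13]. A random linear term removes degeneracy almost surely [18], but this gives no bound on the work. The smoothed bounds of [6] concern convex and gradient-dominated objectives. The sparsity results of [5] concern global solutions of random quadratics.

We show that, under the smoothness Assumption 1 below, the perturbation makes the number of evaluations almost independent of $n$. Let $\kappa$ be of order $L\log(2n)/(\sigma\delta)$, with $\sigma\le L$. With probability at least $1-\delta$, our method identifies the active set of a strict local minimizer of (1) from $\kappa^{O(1)}$ full gradients. All other evaluations involve only $\kappa^{O(1)}$ variables. There are two ways to treat these small problems.

- If cubic models are minimized globally, the total number of evaluations is $\kappa^{O(1)}$. This bound is polynomial in $\log n$, $L/\sigma$ and $1/\delta$. It does not count the work of minimizing the models.
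- If only Frank-Wolfe and curvature steps are used, the small problems cost $\kappa^{O(\log\kappa)}$ evaluations and operations. For a quadratic with $L/(\sigma\delta)\le(\log n)^{O(1)}$, an exact local minimizer is then found in time $n(\log n)^{O(1)}$, although the matrix has $n^2$ entries.

No convexity, sparsity or complementarity is assumed. We do not obtain a running time polynomial in $L/\sigma$. The exponents are very large and have not been optimized, so the results are of a theoretical nature.

In Section 2, we study the active-set estimate. Section 3 contains the framework and the solver for the small problems. Section 4 proves the main theorem, and Section 5 carries it over to the ℓ₁-ball. Conclusions are given in Section 6.

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$-th unit vector. For an index set $U$, $\Delta_U$ is the set of feasible points that vanish outside $U$. The total variation distance is denoted by TV. Operations are counted in real arithmetic, with square roots and Gaussian sampling. Ties are broken by fixed measurable rules.

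## 2 Active-set estimate

**Assumption 1.** We have $f\in C^2(\mathbb R^n)$ and $0<\sigma\le L$. For all feasible $x,y$ and all $i,j$,

$$|\nabla^2_{ij}f(x)|\le L,\qquad|\nabla^2_{ij}f(x)-\nabla^2_{ij}f(y)|\le L\|x-y\|_1 .$$

This covers every quadratic whose Hessian has entries in $[-L,L]$. The linear part of $f$ is unrestricted.

Dividing $F$ by $L$, we take $L=1$ in the algorithms and proofs. The letter $\varphi$ always denotes $f$ plus a linear function, possibly restricted to a subset of the variables. For feasible $x$ and $x+u$, Taylor's formula gives

$$\begin{aligned}
&\|\nabla\varphi(x+u)-\nabla\varphi(x)\|_\infty\le\|u\|_1,\\
&|\varphi(x+u)-\varphi(x)-\nabla\varphi(x)^Tu|\le\tfrac12\|u\|_1^2,\\
&\|\nabla\varphi(x+u)-\nabla\varphi(x)-\nabla^2\varphi(x)u\|_\infty\le\tfrac12\|u\|_1^2 .
\end{aligned}\tag{2}$$

Moreover, the second-order Taylor polynomial has error at most $\|u\|_1^3/6$.

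We define the slacks, the reduced costs and the Frank-Wolfe gap by

$$p_i(x)=x_i,\qquad d_i(x)=\nabla_i\varphi(x)-\min_j\nabla_j\varphi(x),\qquad G(x)=\max_{y\text{ feasible}}\nabla\varphi(x)^T(x-y).$$

A vertex attaining the maximum is a *Frank-Wolfe vertex*. We have $G=\sum_ip_id_i$, and hence

$$\min\{p_i,d_i\}\le\sqrt G\quad\text{for every }i. \tag{3}$$

The estimate of [7] is $A(x)=\{i: x_i\le\epsilon\nabla\varphi(x)^T(e_i-x)\}$. The active set of a point $x^*$ is $\bar A(x^*)=\{i:x_i^*=0\}$.

**Definition 1.** A stationary point is a *nondegenerate minimizer* if strict complementarity holds and the Hessian is positive definite along the smallest face that contains the point.

By the second-order sufficient conditions, such a point is a strict local minimizer.

Given $\delta\in(0,1)$ and a sufficiently large absolute constant $\kappa_0$, we set

$$\kappa=\Big\lceil\frac{\kappa_0L\log(2n)}{\sigma\delta}\Big\rceil,\qquad h=\kappa^{-2},\qquad\bar m=\kappa^7,\qquad\eta=\kappa^{-42},\qquad T=\kappa^{50}. \tag{4}$$

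### 2.1 A certificate for nondegenerate minimizers

Fix integers $m\ge1$ and $R\ge1000m^3$, and a number $0<r\le R^{-11}$. Put $\gamma=R^{-8}$ and $\zeta=R^{-9}r$. For a feasible $x$, let

$$N(x)=\{i:p_i(x)>d_i(x)\},\qquad\mathcal T(x)=\Big\{u:\ \sum_iu_i=0,\ u_i=0\ \text{for } i\notin N(x)\Big\}.$$

**Definition 2.** A feasible point $x$ with at most $m$ nonzero components is *certified* for $\varphi$ if

- (C1) $G(x)\le\zeta^2$;
- (C2) $\max\{p_i(x),d_i(x)\}>r$ for every $i$;
- (C3) $u^T\nabla^2\varphi(x)u>\gamma$ for every unit vector $u\in\mathcal T(x)$.

**Proposition 1.** *Let $x$ be certified. Let $\Pi$ be the orthogonal projection onto $\mathcal T(x)$, and let $H$ be $\Pi\nabla^2\varphi(x)$ as an operator on $\mathcal T(x)$. Obtain $u^0$ from $x$ by moving all the mass outside $N(x)$ to one index of $N(x)$, and set*

$$u^{l+1}=u^l-H^{-1}\Pi\nabla\varphi(u^l).$$

*Then there is a nondegenerate minimizer $x^*$ with support $N(x)$ such that*

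$$\|u^l-x^*\|\le2^{-l}\quad\text{and}\quad A(u^l)=\bar A(x^*)$$

*for all $l\ge0$ and $\epsilon\in(0,1]$. If $\varphi$ is quadratic, then $u^1=x^*$.*

*Proof.* Write $N=N(x)$. By (3), (C1) and (C2), we have $p_i>r$ and $d_i\le\zeta$ on $N$, while $p_i\le\zeta$ and $d_i>r$ outside $N$. In particular $1\le|N|\le m$ and $\|u^0-x\|_1\le3m\zeta$. By (2), $\|\Pi\nabla\varphi(u^0)\|\le4m^{3/2}\zeta$.

Let $D$ be the closed ball in $u^0+\mathcal T(x)$ with center $u^0$ and radius $8m^{3/2}\zeta/\gamma$. Every $u\in D$ satisfies

$$\|u-x\|_1\le11m^2\zeta/\gamma\le r/(10m).$$

So $u$ is feasible and $u_i\ge0.9r$ on $N$. On $\mathcal T(x)$, the Hessians at $u$ and $x$ differ in norm by at most $r/10\le\gamma/2$. The iteration map is therefore a contraction on $D$ with ratio $1/2$. It moves the center by at most half the radius, so it maps $D$ into itself.

Let $x^*$ be its fixed point. The gradient at $x^*$ is constant on $N$, and the Hessian is positive definite on $\mathcal T(x)$. For $u\in D$ and $j\in N$, (2) gives

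$$\nabla_i\varphi(u)-\nabla_j\varphi(u)>r/2\ \ (i\notin N),\qquad|\nabla_i\varphi(u)-\nabla_j\varphi(u)|<r/2\ \ (i\in N).$$

Thus $x^*$ is a nondegenerate minimizer. Averaging these inequalities with weights $u_j$ shows that $A(u)$ is the complement of $N$. For a quadratic, the first step solves the stationarity equations exactly. □

### 2.2 Descent property of the working set

In [7, Proposition 5], the mass of the variables estimated active is moved to a Frank-Wolfe vertex, under a condition on $\epsilon$ that involves $n$. We use the same move, but we limit the mass transferred at one time.

**Algorithm 1** SCREEN$(\varphi,x)$

1. Repeat
2. &emsp;Compute $U=\{i:d_i(x)\le h\}$ and a Frank-Wolfe vertex $v$
3. &emsp;Set $\hat x=\sum_{i\notin U}x_ie_i$, $\;w=\|\hat x\|_1$ and $\alpha=\min\{w,h/16\}$
4. &emsp;If $w>0$, replace $x$ by $x+\alpha(v-\hat x/w)$
5. Until $\alpha=w$
6. Return $\tilde x=x$ and the working set $U$

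**Proposition 2.** *No pass of Algorithm 1 increases $\varphi$, and every pass but the last decreases it by at least $h^2/32$. On exit, $\tilde x\in\Delta_U$, and some $j\in U$ satisfies*

$$\nabla_i\varphi(\tilde x)-\nabla_j\varphi(\tilde x)\ge3h/4\quad\text{for all }i\notin U. \tag{5}$$

*Proof.* The step is feasible and has ℓ₁-length at most $2\alpha$. Its inner product with the gradient is at most $-\alpha h$. By (2), the decrease is at least $\alpha h-2\alpha^2\ge\alpha h/2$. The last pass empties the complement of $U$ and changes each partial derivative by at most $h/8$. We take for $j$ the index of $v$ in that pass. □

### 2.3 Size of the working set

The next result holds at all feasible points simultaneously. Its first step is a nonlinear form of Maurey's sampling argument (see [2]).

**Proposition 3.** *Let $\varphi=f+b^Tx$, where $b\sim\mathcal N(0,\varsigma^2I)$ and $\varsigma\ge\sigma$. With probability at least $1-\exp(-\kappa)$, every feasible $x$ has at most $\bar m$ indices with $d_i(x)\le2h$.*

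*Proof.* We may assume $n>\bar m$. Let $q=\kappa^5$. Given $x$, draw independent vertices $V_1,\dots,V_q$ with mean $x$, and put $y_l=x+\sum_{j\le l}(V_j-x)/q$.

By (2), $\nabla_if(y_l)-\nabla_if(y_{l-1})$ is a martingale difference bounded by $2/q$, plus an error of at most $2/q^2$. The errors sum to at most $h/2$. Azuma's inequality gives

$$\Pr\big(\|\nabla f(y_q)-\nabla f(x)\|_\infty>h\big)\le2n\exp(-qh^2/32)<1 .$$

So some average $y$ of $q$ vertices satisfies $|d_i(y)-d_i(x)|\le2h$ for all $i$ and all $b$. There are at most $(2n)^q\le\exp(\kappa^6)$ such averages. It suffices to bound the number of indices with $d_i(y)\le4h$ for each of them.

Fix $y$. The variables $a_i=\nabla_i\varphi(y)$ are independent Gaussians. Let $\psi(t)=\sum_i\Pr(a_i\le t)$, and choose $t$ with $\psi(t)=\beta:=\bar m/12$. Then $\Pr(\min_ia_i>t)\le\exp(-\beta)$.

Put $\theta=4h/\varsigma\le1/\kappa$. The standard normal density satisfies $\phi(u+\theta)\le3\phi(u)$ for $u\ge-1/\theta$. Its distribution function therefore satisfies

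$$\Phi(u+\theta)\le3\Phi(u)+\Phi(1-\kappa)\le3\Phi(u)+1/(2n).$$

It follows that $\psi(t+4h)\le4\beta$. By the Chernoff bound, more than $12\beta$ of the $a_i$ are at most $t+4h$ with probability at most $\exp(-\beta)$. The total failure probability is at most $2\exp(\kappa^6-\kappa^7/12)\le\exp(-\kappa)$. □

## 3 Algorithmic framework

A small working set is not enough. After minimizing over $\Delta_U$, we may arrive far from $\tilde x$ with almost no decrease, and variables outside $U$ may then violate the optimality conditions.

To make such events rare, we let the linear term follow a random walk that ends at the true one. Two distant points with similar values are separated by the next increment, and keeping the better one gives progress. Random-walk perturbations are used in [9] to limit the number of changes of leader in online prediction.

**Algorithm 2** Active-set framework with a walking linear term (AS-WALK)

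1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and independent $\xi^1,\dots,\xi^{2\tau+1}\sim\mathcal N(0,I)$
2. For $0\le s\le2\tau+1$, define $F_s(x)=F(x)+\eta\sum_{l>s}(\xi^l)^Tx$
3. Let $x^0$ be a Frank-Wolfe vertex for $F_0$ at $e_1$
4. For $k=0,1,\dots$
5. &emsp;*Active-set estimation:* set $(\tilde x^k,U^k)=\text{SCREEN}(F_{2k},x^k)$
6. &emsp;*Minimization over $U^k$:* if $|U^k|>\bar m$, set $y^k=\tilde x^k$. Otherwise, obtain $y^k$ by applying Algorithm 3 to $F_{2k+1}$ on $\Delta_{U^k}$, from $\tilde x^k$, with $R=\kappa^{43}$
7. &emsp;If $k=\tau$, return $y^k$
8. &emsp;Let $x^{k+1}$ be the better of $\tilde x^k$ and $y^k$ for $F_{2k+2}$
9. End for

We write $F_s=f+(c^s)^Tx$. Note that $F_{2\tau+1}=F$, and that the algorithm does not need to know $c$.

The gain from a comparison is measured as follows. If $a$ and $b$ are jointly Gaussian, then $\mathbb E|a-b|\ge\sqrt{2\operatorname{Var}(a-b)/\pi}$, so that

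$$\mathbb E\min\{a,b\}\le\tfrac12(\mathbb Ea+\mathbb Eb)-\tfrac38\sqrt{\operatorname{Var}(a-b)}. \tag{6}$$

### 3.1 The restricted problems

In the rest of this section, $\varphi$ has $m$ variables and $R\ge1000m^3$. We consider two rules.

- **(CM) rule:** cubic models are used, and $r=R^{-32}$.
- **(FW) rule:** no models are used, and $r=R^{-11(J+1)}$, where $J=\lfloor\log_2(m+1)\rfloor+1$.

In the spirit of [16], the *cubic model* at $x'$ is the second-order Taylor polynomial at $x'$ plus $\|y-x'\|_1^3/6$. It bounds the function from above, with error at most $\|y-x'\|_1^3/3$.

**Algorithm 3** Minimization of $\varphi$ over a working set, from $\tilde x$

1. Set $S=r^{-8}$, and draw $\nu$ uniformly from $\{S+1,\dots,2S\}$
2. Draw a walk $W^0=0,W^1,\dots$ with independent increments $\mathcal N(0,R^{-6}S^{-1}I)$
3. Define $\varphi_t(x)=\varphi(x)+(W^t-W^\nu)^Tx$, and let the pool $\mathcal P$ contain $\tilde x$ and all vertices
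4. For $t=0,\dots,\nu$, with all quantities computed for $\varphi_t$
5. &emsp;Let $z^t$ minimize $\varphi_t$ over $\mathcal P$, and let $v$ be a Frank-Wolfe vertex at $z^t$
6. &emsp;Add $z^t+\min\{1,G(z^t)/4\}(v-z^t)$ to $\mathcal P$
7. &emsp;If a unit vector $u$ violates (C3) at $z^t$, add the feasible points among $z^t\pm(r/R)u$
8. &emsp;Under (CM), if $t\ge R^{204}$, add a feasible global minimizer of the cubic model of $\varphi_t$ at $z^{t-R^{204}}$
9. End for, and return $z^\nu$

Step 7 can be carried out by symmetric Gaussian elimination.

We first analyze an *idealized run*. In it, $\varphi_0$ is fixed, $\varphi_t=\varphi_0+(W^t)^Tx$, the loop continues until $t=3S$, and $\nu$ is independent of the walk. We denote by $\mathcal P_t$ the pool at the end of iteration $t$.

**Lemma 1.** *In the idealized run, let $a\ge0$ and $\ell\ge1$ be integers with $a+\ell\le S$. Put $t=\nu-a$ and $s=R^{-3}\sqrt{\ell/S}$. Each of the following holds with probability at least $1-1/R$:*

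$$\varphi_t(y)-\varphi_t(z^t)\ge\tfrac s2\|y-z^t\|-10R^7s^2\quad\text{for all }y\in\mathcal P_t, \tag{7}$$

$$\|z^t-z^{t-\ell}\|_1+\|W^t-W^{t-\ell}\|_\infty\le R^8s. \tag{8}$$

*When (7) holds with $\ell=1$, no point of $\mathcal P_t$ improves on $z^t$ by more than $10R/S$, and $z^t$ satisfies (C1).*

*Proof.* For a deterministic $t$, let $V_t=\mathbb E\varphi_t(z^t)$ and

$$\Gamma_t=\max_{y\in\mathcal P_t}\Big\{\tfrac s2\|y-z^t\|-\varphi_t(y)+\varphi_t(z^t)\Big\}\ge0 .$$

Both $z^t$ and the maximizing $y$ are in the pool at time $t+\ell$. The increment $W^{t+\ell}-W^t\sim\mathcal N(0,s^2I)$ is independent of the past. Hence (6) gives

$$\mathbb E\Gamma_t\le2(V_t-V_{t+\ell}).$$

In particular, $V_t$ is nonincreasing. By (2), the value of any Frank-Wolfe vertex is within 4 of the minimum. Therefore $V_0-V_{3S}\le4+\mathbb E\|W^{3S}\|\le5$.

For $t=\nu-a$, telescoping shows that $V_t-V_{t+\ell}$ and $V_{t-\ell}-V_t$ both have mean at most $5\ell/S=5R^6s^2$. Thus $\mathbb E\Gamma_t\le10R^6s^2$, and Markov's inequality gives (7).

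Next, take $y=z^{t-\ell}$. For deterministic $t$ we have $\mathbb E\varphi_t(z^{t-\ell})=V_{t-\ell}$. So, for $t=\nu-a$,

$$\tfrac s2\,\mathbb E\|z^t-z^{t-\ell}\|\le15R^6s^2 .$$

The left side of (8) therefore has mean at most $31\sqrt m\,R^6s\le R^7s$, and (8) follows.

Finally, for $\ell=1$ we have $10R^7s^2=10R/S$. By (2), Step 6 gains at least $\min\{G^2/8,2\}$. Hence $G^2\le80Rr^8\le\zeta^4$. □

### 3.2 Removing degeneracy

We now establish (C2) under each rule. The proof for (CM) varies one coefficient at a time, as in the isolation arguments of [3].

**Lemma 2.** *Under (CM), the point $z^\nu$ of the idealized run satisfies (C2) with probability at least $1-4/R$.*

*Proof.* Let $\ell=R^{204}$, so that $s=R^{-29}$. Put

$$\varrho=R^8s=R^{-21},\qquad\alpha=R^{-31},\qquad x'=z^{\nu-\ell},\qquad w=W^\nu-W^{\nu-\ell}.$$

Call a feasible $z$ *near-optimal* if $\|z-x'\|_1\le\varrho$ and $\varphi_\nu(z)\le\varphi_\nu(y)+3\varrho^3$ for every feasible $y$ with $\|y-x'\|_1\le2\varrho$. We have $(2\varrho)^3/3+10R/S\le3\varrho^3$. So, by Lemma 1 and Step 8, $z^\nu$ is near-optimal with probability at least $1-2/R$.

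Condition on $\nu$ and on the walk up to time $\nu-\ell$. Fix $i$ and all components of $w$ except $w_i$. Call a value of $w_i$ *bad* if some near-optimal point has $p_i\le r$ and $d_i\le r$.

Suppose that $\beta$ and $\beta-\lambda$ are both bad, with $\lambda\ge8\alpha$, and let $z$ and $z'$ be the respective points. Let $\psi$ be the objective for $w_i=\beta$, and put $y=z+\alpha(e_i-z)$. Since $\nabla\psi(z)^T(e_i-z)\le d_i(z)\le r$, (2) and near-optimality give

$$\begin{aligned}
\psi(y)&\le\psi(z)+\alpha r+2\alpha^2,\\
\psi(z)&\le\psi(z')+3\varrho^3,\\
\psi(z')-\lambda z_i'&\le\psi(y)-\lambda y_i+3\varrho^3 .
\end{aligned}$$

Adding these yields $\lambda(y_i-z_i')\le3\alpha^2$. This is impossible, since $y_i-z'_i\ge\alpha-2r\ge\alpha/2$.

So the bad values lie in an interval of length $8\alpha$, which has probability at most $4\alpha/s=4R^{-2}$. The union over $i$ has probability at most $1/R$. □

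For (FW), we show that the number of nearly degenerate indices halves from one scale to the next. As in [11, 1], we weigh a count of configurations against a small-ball probability.

**Lemma 3.** *Under (FW), the point $z^\nu$ of the idealized run satisfies (C2) with probability at least $1-3J/R$.*

*Proof.* Put $r_j=R^{-11(j+1)}$, $s_j=R^2r_j$ and $\ell_j=SR^6s_j^2$. The numbers $\ell_1,\dots,\ell_J$ are positive integers with sum less than $S$. Let $t_J=\nu$ and $t_{j-1}=t_j-\ell_j$. With all quantities computed for $\varphi_{t_j}$ at $z^{t_j}$, define

$$B_j=\{i:p_i\le r_j,\ d_i\le r_j\}.$$

Since $|B_0|<2^J$ and $r_J=r$, it suffices to show that $|B_j|\le|B_{j-1}|/2$ with probability at least $1-3/R$.

Write $x'=z^{t_{j-1}}$, $x=z^{t_j}$, $w=W^{t_j}-W^{t_{j-1}}$ and $M=|B_{j-1}|$. By Lemma 1, with probability at least $1-2/R$,

$$\|x-x'\|_1+\|w\|_\infty\le r_{j-1}/R\quad\text{and}\quad G(x)\le r_j^2. \tag{9}$$

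Assume (9), and let

$$Z=\{i:p_i(x)\le r_j\},\qquad Y=\{i:d_i(x)\le r_j\}.$$

By (3), every index lies in $Z\cup Y$. Moreover $B_j=Z\cap Y$.

Between the two times, each $p_i$ and $d_i$ changes by at most $2r_{j-1}/R$. So an index outside $B_{j-1}$ lies in $Y\setminus Z$ if $p_i(x')>r_{j-1}$, and in $Z\setminus Y$ otherwise. Given the past at time $t_{j-1}$, there are thus at most $3^M$ patterns $(Z,Y)$. In view of Section 5, we use the weaker bound $5^M$.

For a given pattern, let

$$E=\Big\{y:\sum_iy_i=1,\ y_Z=0\Big\},\qquad E^*=\{g:\ g_i\text{ is constant on }Y\}.$$

Their dimensions are $m-1-|Z|$ and $m+1-|Y|$, which add up to $m-|Z\cap Y|$. The point $x$ is within ℓ₁-distance $3mr_j$ of $E$. The gradient $\nabla\varphi_{t_j}(x)$ is within ℓ∞-distance $r_j$ of $E^*$.

Let $g'$ and $H'$ be the gradient and Hessian of $\varphi_{t_{j-1}}$ at $x'$. By (2),

$$\big\|w-\nabla\varphi_{t_j}(x)+g'+H'(x-x')\big\|_\infty\le\tfrac12\|x-x'\|_1^2, \tag{10}$$

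and the right side is at most $r_j$. Hence $w$ is within Euclidean distance $5m^{3/2}r_j$ of the affine set $E^*-g'-H'(E-x')$. This set is determined by the past and the pattern, and its codimension is at least $|Z\cap Y|$.

Given the past, $w\sim\mathcal N(0,s_j^2I)$. With $M'=\lfloor M/2\rfloor+1$, the probability that (9) holds and $|B_j|\ge M'$ is therefore at most

$$5^M\big(5m^{3/2}r_j/s_j\big)^{M'}\le\big(125m^{3/2}R^{-2}\big)^{M'}\le1/R.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold. Let $\varphi=\bar\varphi+b^Tx$ have $m$ variables, where $\bar\varphi$ and $\tilde x$ are fixed, $b\sim\mathcal N(0,\varsigma^2I)$, $R\ge1000m^3$ and $\varsigma\ge1/R$. Under either rule, the output $y$ of Algorithm 3 always satisfies $\varphi(y)\le\varphi(\tilde x)$. It is certified with probability at least $1-R^{-1/2}$.*

*Proof.* The first claim holds because $\varphi_\nu=\varphi$ and $\tilde x\in\mathcal P$.

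In the idealized run, Lemmas 1–3 give (C1) and (C2). Suppose that these hold at $z^\nu$ and that (C3) fails. Put $\theta=r/R$. Both points of Step 7 are feasible. The better one, say $y$, satisfies

$$\varphi_\nu(y)-\varphi_\nu(z^\nu)\le\gamma\theta^2/2+m^{3/2}\theta^3/6\le\gamma\theta^2 .$$

Take $s=4\gamma\theta$, which corresponds to the integer $\ell=16r^{-6}R^{-12}\le S$. The right side of (7) is then $\gamma\theta^2(2-160/R)>\gamma\theta^2$. So (7) fails, and this has probability at most $1/R$.

In the actual run, $\varphi_0=\bar\varphi+(b-W^\nu)^Tx$. Given $\nu$ and the walk, the law of $b-W^\nu$ is within TV distance $\|W^\nu\|/(2\varsigma)$ of the law of $b$. The mean of this quantity is at most $R^{-2}\sqrt m\le1/R$. Up to this error, $\varphi_0$ is independent of $\nu$ and of the walk, and the run is idealized.

The total failure probability is at most $(3J+7)/R\le R^{-1/2}$. □

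## 4 Global complexity analysis

The last step of the preceding proof costs a factor equal to the square root of the dimension. We cannot afford it in Algorithm 2. Instead, we compare the actual run with a *reference run* whose walk does not depend on $\tau$. We then show that the algorithm sees too few coordinates to tell the two apart.

In the reference run, $c^{2T}\sim\mathcal N(0,\sigma^2I)$ and $c^s=c^{s+1}+\eta\xi^{s+1}$ for $s<2T$. All iterations $k=0,\dots,T-1$ are executed, and $\tau$ is independent of them.

**Lemma 4.** *In the reference run, the following hold together with probability at least $1-4/\kappa$:*

1. *Steps 3 and 5 compute at most $2T$ gradients, and at each of them at most $\bar m$ indices have $d_i\le2h$;*
2. *$y^\tau$ is certified for the restriction of $F_{2\tau+1}$ to $\Delta_{U^\tau}$;*
3. *$\|y^\tau-\tilde x^\tau\|_1\le h/8$.*

*Proof.* Each component of $c^s$ has variance $v_s=\sigma^2+(2T-s)\eta^2\in[\sigma^2,2\sigma^2]$. Given $c^0,\dots,c^s$,

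$$c^{s+1}-c^s\sim\mathcal N\Big(-\frac{\eta^2}{v_s}c^s,\ \eta^2\frac{v_{s+1}}{v_s}I\Big).$$

The standard deviation is at least $\eta/\sqrt2$. The conditional mean has expected ℓ∞-norm at most $\eta^2\sqrt{2\log(2n)}/\sigma\le\kappa\eta^2$.

Let $V_k=\mathbb EF_{2k}(x^k)$, and let $n_k+1$ be the number of passes of SCREEN at iteration $k$. We apply Proposition 2, the first claim of Theorem 1, and (6) at Step 8. This gives

$$V_{k+1}\le V_k+2\kappa\eta^2-\frac{h^2}{32}\,\mathbb En_k-\frac\eta4\,\mathbb E\|y^k-\tilde x^k\|.$$

Since $x^0$ is a Frank-Wolfe vertex, $V_0-V_T\le4+\mathbb E\|c^0-c^{2T}\|_\infty$. Summing over $k$ and using $T\eta^2=\kappa^{-34}$, we obtain

$$\sum_k\mathbb En_k\le160\kappa^4,\qquad\mathbb E\|y^\tau-\tilde x^\tau\|\le\frac{20}{\eta T}=20\kappa^{-8}.$$

By Markov's inequality, Proposition 3 and a union bound over $k$, item 1 fails with probability at most $2/\kappa$.

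With probability at least $1-1/\kappa$ we have $\|y^\tau-\tilde x^\tau\|\le\kappa^{-6}$. This gives item 3 when $|U^\tau|\le\bar m$.

Finally, Theorem 1 applies conditionally on the past at each iteration with $|U^k|\le\bar m$, because $\eta/\sqrt2\ge1/R$ and $R\ge1000\bar m^3$. Item 2 therefore adds at most $1/\kappa$ to the failure probability. □

The next lemma says that only the tests with a positive outcome have to be paid for. A similar principle underlies the sparse vector technique of differential privacy [10].

**Lemma 5.** *Let $P$ and $Q$ be laws with $|\log(dP/dQ)|\le\varepsilon\le1/4$. Let $X_1,\dots,X_n$ be independent, all with law $P$ or all with law $Q$. A randomized procedure makes a bounded number of adaptive tests "is $X_i\in C$?" on undisclosed variables. A positive answer discloses $X_i$. If the procedure never receives more than $K$ positive answers, then the two laws of its output are within TV distance $5\varepsilon\sqrt K$.*

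*Proof.* Fix the internal randomness and the answers so far. The tested variable has conditional laws $P'$ and $Q'$, obtained by conditioning $P$ and $Q$ on the same set. Their density ratio lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, so it is within $3\varepsilon$ of 1.

Let $q=Q'(C)$. Then $|P'(C)-q|\le3\varepsilon\min\{q,1-q\}$. The χ² divergence of the answer, including the disclosed value, is at most

$$9\varepsilon^2q+\frac{(P'(C)-q)^2}{1-q}\le18\varepsilon^2q\le36\varepsilon^2P'(C).$$

The fraction is omitted when $q=1$. Relative entropy is bounded by the χ² divergence. By the chain rule, the relative entropy of the whole transcript is at most $36\varepsilon^2K$. Pinsker's inequality completes the proof. □

We can now prove the main result. A *restricted evaluation* is a value, gradient or Hessian of $F$ with respect to at most $\bar m$ variables, the others being zero.

**Theorem 2.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $\kappa$ be given by (4). With probability at least $1-\delta$ over $c$ and its own randomness, AS-WALK returns a point that is certified for problem (1), at the following cost:*

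- *at most $2\kappa^{50}$ full gradients, all at points with $\kappa^{O(1)}$ nonzero components;*
- *under (CM), $\kappa^{O(1)}$ restricted evaluations and global minimizations of cubic models;*
- *under (FW), $\kappa^{O(\log\kappa)}$ restricted evaluations and $n\kappa^{O(1)}+\kappa^{O(\log\kappa)}$ other operations.*

*This point determines the active set of a nondegenerate minimizer $x^*$ with at most $\kappa^7$ nonzero components. For every $\varepsilon\in(0,1)$, a point within distance $\varepsilon$ of $x^*$ is obtained from $O(1+\log(1/\varepsilon))$ further restricted evaluations.*

*Proof.* Fix $\tau$, and let $X_i=(c_i^0,\dots,c_i^{2\tau+1})$. In both the actual and the reference run, these vectors are independent and identically distributed. Given $c_i^{2\tau+1}$, the earlier entries have the same law in both runs. Only the variance of $c_i^{2\tau+1}$ differs: it is $\sigma^2$ in the actual run, and some $v\in[\sigma^2,\sigma^2+2T\eta^2]$ in the reference run.

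Condition each $X_i$ on $\|X_i\|_\infty\le\kappa\sigma$. This changes either joint law by at most $4nT\exp(-\kappa^2/4)\le1/\kappa$ in total variation. Let $P$ and $Q$ be the conditioned laws of one $X_i$. The logarithm of their density ratio varies over an interval of length at most

$$\frac{\kappa^2\sigma^2}2\Big(\frac1{\sigma^2}-\frac1v\Big)\le\kappa^4T\eta^2=\kappa^{-30}.$$

The interval contains zero, because both laws have mass one. Hence $|\log(dP/dQ)|\le\kappa^{-30}$.

A procedure that knows $f$ can simulate the run through the tests of Lemma 5. To process the gradient of $F_s$ at $x$, it raises a level $\theta$ in steps of $h$, starting below $-\|\nabla f(x)\|_\infty-\kappa\sigma$. At each level, it checks for every $i$ whether $\nabla_if(x)+c^s_i\le\theta$, using a test if $X_i$ is undisclosed. It stops one level after some index first passes.

This discloses all indices with $d_i\le h$, and no new index with $d_i>2h$. It therefore determines the working set and a Frank-Wolfe vertex. Steps 6 and 8 involve disclosed coordinates only.

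Let the procedure reject as soon as it needs more than $2T$ gradients, receives more than $2T\bar m$ positive answers, or meets a working set larger than $\bar m$. Otherwise, let it accept if items 2 and 3 of Lemma 4 hold. In the reference run, it accepts whenever the event of Lemma 4 and the conditioning event occur.

Lemma 5 applies with $K=2T\bar m+1\le3\kappa^{57}$. The acceptance probabilities under $P$ and $Q$ differ by at most

$$5\sqrt3\,\kappa^{-30+57/2}\le1/\kappa .$$

Averaging over $\tau$, the actual run respects these budgets and satisfies items 2 and 3 with probability at least $1-7/\kappa$. Moreover, $\|c^{2\tau+1}-c^{2\tau}\|_\infty\le h/8$ except with probability at most $1/\kappa$.

On these events, (5), (2) and item 3 give an index $j\in U^\tau$ with

$$\nabla_iF(y^\tau)-\nabla_jF(y^\tau)\ge\frac{3h}4-\frac h4-\frac h4>r\quad\text{for all }i\notin U^\tau .$$

So the smallest partial derivative is attained in $U^\tau$. The reduced costs on $U^\tau$, the gap and the set $N(y^\tau)$ are the same in the restricted and in the full problem. All other indices satisfy (C2). Hence $y^\tau$ is certified for (1), and the failure probability is at most $8/\kappa\le\delta$.

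Each pass of SCREEN adds at most one index to the support, so all evaluation points have at most $\bar m+2T$ nonzero components. Algorithm 3 is called at most $T$ times. Each call makes $O(S)$ evaluations and, apart from its Step 8, $S^2\bar m^{O(1)}$ operations. We have $S=\kappa^{O(1)}$ under (CM), and $S=\kappa^{O(\log\kappa)}$ under (FW). The last claims follow from Proposition 1. □

**Corollary 1.** *Let $f(x)=\frac12x^TQx+b^Tx$, with $Q$ symmetric, $|Q_{ij}|\le L$ and $0<\sigma\le L$. With probability at least $1-\delta$, an exact strict local minimizer of (1) is computed from $b+c$ and $\kappa^{O(1)}$ columns of $Q$, in $n\kappa^{O(1)}+\kappa^{O(\log\kappa)}$ operations. This bound is*

- *$n(\log n)^{O(1)}$, if $L/(\sigma\delta)\le(\log n)^{O(1)}$;*
- *polynomial in $n$, if $L/(\sigma\delta)\le\exp(O(\sqrt{\log n}))$.*

*Proof.* Use the (FW) rule and one step of Proposition 1. A gradient requires only the columns indexed by the support of the point. □

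**Remark 1.** The perturbation is needed for the bound on the number of columns, even when the solution is a nondegenerate vertex. Let

$$Q_{ii}=-1-\frac in,\qquad Q_{i,i+1}=Q_{i+1,i}=Q_{ii}-\frac1{4n},$$

and let all other entries vanish. The function $\frac12x^TQx$ is strictly concave along every direction $e_i-e_j$, so its local minimizers are vertices. The only stationary vertex is $e_n$.

Now relabel the indices at random. A column reveals only the position of its index on the hidden path and its neighbors. Any of $\sqrt n/10$ previously unseen indices falls among the last $\sqrt n$ positions with total probability below $1/2$. Following neighbors advances one position per column. Hence $\Omega(\sqrt n)$ columns must be read to succeed with probability $2/3$.

## 5 Extension to minimization problems over the ℓ₁-ball

We now consider

$$\min_{\|x\|_1\le1}\;F(x)=f(x)+c^Tx,\qquad c\sim\mathcal N(0,\sigma^2I). \tag{11}$$

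The reformulation over a larger simplex used in [7] does not preserve the independence of the perturbations. We therefore keep the original variables, and add an index 0 for the norm constraint. With $\Lambda=\|\nabla\varphi(x)\|_\infty$, let

$$p_0=1-\|x\|_1,\qquad d_0=\Lambda,\qquad p_i=|x_i|,\qquad d_i=\Lambda-|\nabla_i\varphi(x)|\quad(i\ge1).$$

The Frank-Wolfe gap is

$$G=p_0d_0+\sum_{i\ge1}|x_i|\big(\Lambda+\operatorname{sgn}(x_i)\nabla_i\varphi(x)\big).$$

Thus (3) holds for all $i\ge0$. In addition,

$$x_i\nabla_i\varphi(x)\ge0\ \Longrightarrow\ G\ge p_id_0\qquad(i\ge1). \tag{12}$$

The index 0 takes part in $N(x)$, in (C2) and in the sets of Lemma 3, but not in working sets. The space $\mathcal T(x)$ consists of the vectors that vanish outside $N(x)$ and, if $0\notin N(x)$, satisfy $\sum_i\operatorname{sgn}(x_i)u_i=0$. Strict complementarity means $p_i+d_i>0$ for all $i\ge0$. With these definitions, Algorithms 1–3 are unchanged.

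**Theorem 3.** *Let Assumption 1 hold on the unit ℓ₁-ball. Then the conclusions of Theorem 2 and Corollary 1 hold for problem (11).*

*Proof.* The feasible set again has ℓ₁-diameter 2. We go through the arguments that used its shape.

*Proposition 1.* We need the statements on $x^*$ and on convergence.

If $0\in N(x)$, then every $d_i\le d_0\le\zeta$. So $N(x)$ contains all indices, and there are at most $m$ variables. We take $u^0=x$. The ball $D$ is interior, since $p_0>r$. The contraction argument gives a zero of the gradient with full support and positive definite Hessian.

If $0\notin N(x)$, then $d_0>r$. By (12), $x_i\nabla_i\varphi(x)<0$ on $N(x)$. Change signs so that $x$ is positive on $N(x)$. Form $u^0$ by setting the other variables to zero and adding all $p_i$ with $i\notin N(x)$, including $p_0$, to one component in $N(x)$. Again $\|u^0-x\|_1\le3m\zeta$, and the contraction argument applies. At its fixed point, the numbers $-\nabla_j\varphi$ with $j\in N(x)$ have a common value, which is at least $\Lambda-\zeta-r/10>0$. All other partial derivatives have modulus at most $\Lambda-0.9r$. So the fixed point is a nondegenerate minimizer.

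In both cases, the points of Step 7 of Algorithm 3 are feasible under (C1) and (C2), as Theorem 1 requires.

*Proposition 2 and Theorem 2.* In SCREEN we have $\nabla\varphi^Tv=-\Lambda$ and $-\nabla\varphi^T\hat x/w\le\Lambda-h$, and the step is feasible. So the decrease is the same. In (5) and in the proof of Theorem 2, each partial derivative is replaced by minus its modulus.

*Proposition 3.* We sample from the $2n$ vertices and use $a_i=-|\nabla_i\varphi(y)|$. The level $t$ is negative, because $\psi(t)<n$. For $t\le0$, $\psi(t)$ is a sum of $2n$ Gaussian distribution functions, and for $t>0$ it is at most that sum. Hence $\psi(t+4h)\le4\beta$ still holds.

*Lemma 2.* For $i\ge1$, we treat the two vertices $\pm e_i$ separately. If $\nabla_i\psi(z)\le0$, then $\nabla\psi(z)^T(e_i-z)\le d_i(z)$, and the proof applies as written. The other sign is symmetric. The union of these $2m$ events has probability at most $1/R$.

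It remains to exclude $p_0\le r$ and $d_0\le r$ at a near-optimal point. Let $\mathcal B$ be the unit ℓ₁-ball in $\mathbb R^m$, and let $g'$, $H'$ be the gradient and Hessian of $\varphi_{\nu-\ell}$ at $x'$. Put $C=-g'-H'(\mathcal B-x')$. An affine map of $\mathbb R^m$ to itself sends the boundary of $\mathcal B$ into the boundary of its image. By the estimate (10), $w$ is therefore within ℓ₁-distance $\omega=3mr$ of the boundary of $C$.

It follows that $w\in C+\omega\mathcal B$, while some point $w\pm3\omega e_i$ is outside this set. Indeed, otherwise convexity and cancellation would give $w+2\omega\mathcal B\subseteq C$. For each $i$ and each sign, this event confines $w_i$ to an interval of length $3\omega$, given the other components. The total probability is at most $6m\omega/s\le1/R$. The bound $4/R$ of the lemma remains valid.

*Lemma 3.* A pattern now also records the signs of $x_i$ for $i\notin Z$. If $0\notin Y$, it further records the signs of $\nabla_i\varphi_{t_j}(x)$ for $i\in Y$. In that case, (12) shows that the two signs are opposite on $Y\setminus Z$. Outside $B_{j-1}$, the signs of the large components are those of $x'$. So each index of $B_{j-1}$ has at most five states, and there are at most $5^M$ patterns.

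Let $E$ be defined by $y_i=0$ for $i\in Z\setminus\{0\}$, together with $\sum_{i\notin Z}\operatorname{sgn}(x_i)y_i=1$ if $0\in Z$. It has dimension $m-|Z|$.

If $0\in Y$, then $|Y|=m+1$ and we take $E^*=\{0\}$. Otherwise, $E^*$ requires that the $g_i$ with $i\in Y$, multiplied by their recorded signs, be equal. In both cases it has dimension $m+1-|Y|$.

There are now $m+1$ indices, so the two dimensions again add up to $m-|Z\cap Y|$. The distance bounds $3mr_j$ and $r_j$ are unchanged.

All remaining arguments apply verbatim. □

## 6 Conclusions

We have studied objectives with bounded and Lipschitz second derivatives over the simplex and the ℓ₁-ball, after a Gaussian perturbation of the linear term. With probability $1-\delta$, the exact active set of a strict local minimizer can be identified with a number of evaluations polynomial in $\log n$, $L/\sigma$ and $1/\delta$, provided that small cubic models are minimized globally. For quadratics with fixed $L/\sigma$ and $\delta$, an exact local minimizer is obtained in nearly linear time, from polylogarithmically many columns, and without any global minimization.

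Our bound on the arithmetic work is quasi-polynomial in $L/\sigma$, and we do not know whether it can be made polynomial. The true exponents in the evaluation bounds also remain to be determined.
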